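\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\mk}{\mathfrak{m}}
\DeclareMathOperator{\spr}{spr}

\title{Can Random Mode Observations Destabilize a Switched Stochastic System That Is Stable Under Every Periodic Observation Pattern?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost sure stability of a discrete-time Markov jump linear system is studied when the most recently observed mode selects the feedback gain. The mode is an irreducible aperiodic chain, independent of the observation instants. We compare independent, identically distributed observation intervals with periodic patterns formed from the same interval lengths. We first consider closed-loop matrices with algebraic entries, possibly singular, and intervals of finite variance. We prove that either some periodic pattern has a strictly larger Lyapunov exponent than random observation, or every pattern has the same exponent as random observation. Hence almost sure exponential stability under all patterns carries over to random observation, and no uniform stability margin is needed. The same holds for invertible real matrices and, under a fourth moment condition, for almost every member of a polynomial family with rational coefficients. We then show that the result is false for general real matrices: a planar system can decay faster than any exponential under every pattern and be unstable under random observation. Finally, we give an integer system whose state vanishes in finite time almost surely under periodic and random intervals of length at most two, but which is unstable under a quasi-periodic sequence of such intervals.
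\end{abstract}

\section{Introduction}

A controller for a switched stochastic system often learns the active mode only from time to time. \citet{CH} proposed to hold the gain of the last observed mode until the next observation arrives. They modeled the observation instants by a renewal process and gave sufficient conditions for almost sure stability. Moment stability and controller design for related observation models were later treated by \citet{OP} and \citet{OCHP}.

The distribution of the observation intervals may be unknown, so it is desirable to infer stability under random observation from stability under periodic observation. The second theorem of \citet{CH} is of this kind. Under additional hypotheses, it replaces an unknown distribution on $\{1,\ldots,\bar\tau\}$ by the constant interval $\bar\tau$. That statement needs a correction when there are three modes (Example~\ref{ex:longest}), and in general even testing all constant intervals is not enough (Example~\ref{ex:constant}). The natural next step is to test all periodic \emph{patterns} of intervals, such as $1,2,2,1,2,2,\ldots$. Can a closed loop pass all these tests and still be unstable under random observation?

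Similar questions are well understood when the \emph{whole} switching signal is made periodic. Periodic products determine the joint spectral radius \citep{BW}, although they need not attain it \citep{BM}. They approximate the Lyapunov exponents of ergodic signals \citep{Kal,Mor12,Dai}. The result closest to ours is that of \citet{DHX}: for any finite set of real matrices, stability under all periodic signals implies almost sure exponential stability under Markovian switching. See \citet{Mor13} and \citet{CMS} for related results. These theorems do not answer our question. Only the observation instants are made periodic here, and the mode remains random, so each periodic test is itself a random matrix product. Products of independent matrices with time-dependent distributions were studied by \citet{GK} under invertibility and nondegeneracy assumptions. Our factors are dependent, and they may be singular, as happens whenever a gain places a pole at the origin.

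We show that the answer depends on the arithmetic nature of the closed-loop matrices. For algebraic entries and intervals of finite variance, random observation is strictly better than some periodic pattern, unless all patterns give the same growth rate as random observation. We prove this under a Diophantine condition on eigenvalues of matrix products and a matching moment condition on the intervals. The condition also covers all invertible real matrices. No irreducibility of the matrices is assumed. In contrast with the theorem of \citet{DHX}, the Diophantine condition cannot be dropped, even in the plane.

The proof cuts the trajectory at products of minimal rank, which leaves independent invertible factors. Each factor splits as a tensor product of a part that is thoroughly randomized by the mode and a part determined by the observation instants. This splitting lets us pass from random to periodic observations. To obtain a strict inequality, we delete long runs of a favorable pattern from the random sequence and show that the growth rate increases.

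Section~\ref{sec:pre} contains notation and an estimate for random matrix products. Section~\ref{sec:sys} describes the system and the structure of its transition matrices. In Section~\ref{sec:main} we prove the comparison theorem and its failure for general real data. Three examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\spr$ for the spectral radius, and $e_i$ for the coordinate vectors. For an invertible complex matrix $g$ and nonzero vectors $x,y$, let
\[
\kappa(g)\triangleq\ln\max\{\|g\|,\|g^{-1}\|\},\qquad
\delta(x,y)\triangleq\frac{\|x\wedge y\|}{\|x\|\,\|y\|}.
\]
We set $\ln0=-\infty$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Products of Random Matrices}

Let $h_1,h_2,\ldots$ be a stationary ergodic sequence of complex $d\times d$ matrices with $\E\ln^+\|h_1\|<\infty$. Put $g_N\triangleq h_N\cdots h_1$ and $g_0\triangleq I$. We use three known results.
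\begin{enumerate}
\item[(R1)] Almost surely, $N^{-1}\ln\|g_N\|$ tends to
$\Lambda\triangleq\inf_NN^{-1}\E\ln\|g_N\|=\lim_NN^{-1}\E\ln\|g_N\|$ \citep{King}.
\item[(R2)] Almost surely, $\limsup_NN^{-1}\ln\spr(g_N)=\Lambda$ \citep[Theorem~1.5 of the arXiv version]{Mor12}.
\item[(R3)] Suppose that the $h_i$ are independent and invertible, that $\E\kappa(h_1)<\infty$, and that their law is \emph{irreducible}, meaning that its support has no common invariant subspace other than $\{0\}$ and $\mathbb{C}^d$. Then $N^{-1}\E\ln\|g_Nx\|\to\Lambda$ uniformly over unit vectors $x$ (\citealp{FK}; \citealp[Chapter~4]{BQbook}).
\end{enumerate}
By (R1) applied to exterior powers, each singular value of $g_N$ has an exponential rate. We call $\Lambda$ \emph{simple} if $d=1$ or the second rate is smaller than $\Lambda$.

\subsection{A Uniform Bound for Stopped Products}

The next lemma bounds the error in (R1) by a constant. It uses the projective contraction method of \citet{LeP}; see \citet{BQ} for the second moment theory. We include a proof because we need uniformity in the law.

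\begin{lem}\label{lem:uniform}
Let $\gamma_\nu$, $\nu\in\mathbb{N}\cup\{\infty\}$, be laws on $GL_d(\mathbb{C})$ with exponents $\Lambda_\nu$. Suppose that $\sup_\nu\int\kappa^2\,d\gamma_\nu<\infty$, that $\gamma_\nu\to\gamma_\infty$ in total variation, that $\gamma_\infty$ is irreducible, and that $\Lambda_\infty$ is simple.
\begin{enumerate}
\item[(i)] Under $\gamma_\infty$, $\E\ln\delta(g_Nx,g_Ny)\to-\infty$ for all linearly independent $x,y$.
\item[(ii)] There are $C$ and $\nu_0$ such that, under $\gamma_\nu$ with $\nu\ge\nu_0$,
\[
\E\ln\|g_T\|\le\Lambda_\nu\,\E T+C
\]
for every bounded stopping time $T$. Here $\{\mathcal F_N\}$ may be any filtration to which $\{h_N\}$ is adapted and for which $h_{N+1}$ is independent of $\mathcal F_N$.
\end{enumerate}
\end{lem}

\begin{proof}
For $d=1$, (i) is vacuous and (ii) is Wald's identity. Let $d\ge2$. For linearly independent unit vectors $x,y$,
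\[
\ln\frac{\delta(g_Nx,g_Ny)}{\delta(x,y)}\le\ln\|{\wedge^2}g_N\|-\ln\|g_Nx\|-\ln\|g_Ny\|.
\]
By (R1), (R3) and simplicity, the $\gamma_\infty$-expectation of the left side tends to $-\infty$ uniformly in $x,y$. This proves (i).

Fix $N_0$ for which this expectation is at most $-2$. The left side is bounded in modulus by $4\kappa(g_{N_0})$. Convergence in total variation and the second moment bound therefore make its $\gamma_\nu$-expectation at most $-1$ for all $x,y$ and all large $\nu$. Rounding $T$ up to a multiple of $N_0$ changes each side of (ii) by at most $N_0\int\kappa\,d\gamma_\nu$. After grouping the factors, we may thus assume $N_0=1$.

Put $\Delta_j\triangleq-\ln\delta(g_jx,g_jy)\ge0$. Its increments $\xi_j\triangleq\Delta_{j+1}-\Delta_j$ satisfy $\E[\xi_j|\mathcal F_j]\ge1$ and $\E[\xi_j^2|\mathcal F_j]\le V$, with $V$ independent of $\nu,x,y$. For $t\ge2V$ we have
\[
\frac1{\Delta_j+t}-\frac1{\Delta_{j+1}+t}
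=\frac1{(\Delta_j+t)^2}\Big(\xi_j-\frac{\xi_j^2}{\Delta_{j+1}+t}\Big),
\]
and the last bracket has conditional mean at least $1/2$. Summation gives
\begin{equation}\label{eq:green}
\sum_{j\ge0}\E\frac1{(\Delta_j+t)^2}\le\frac2t,\qquad t\ge2V.
\end{equation}
If unit vectors $x',y'$ satisfy $\delta(x',y')=e^{-\Delta}$, then $\|x'-y'\|\le\sqrt2e^{-\Delta}$ after a change of phase. Hence, with $t(h)\triangleq2V+2\kappa(h)+1$,
\[
\big|\ln\|hx'\|-\ln\|hy'\|\big|\le\ln\big(1+e^{t(h)-\Delta}\big)\le\frac{18\,t(h)^3}{(\Delta+t(h))^2}.
\]
For the last inequality, bound the logarithm by $2t(h)$ if $\Delta\le2t(h)$, and by $e^{-\Delta/2}\le8/\Delta^2$ otherwise. Since $h_{j+1}$ is independent of $\Delta_j$, it follows from \eqref{eq:green} that
\[
\E\sup_N\big|\ln\|g_Nx\|-\ln\|g_Ny\|\big|\le36\int t(h)^2\,d\gamma_\nu(h).
\]
Letting $y$ run through an orthonormal basis, we obtain a constant $C_1$, independent of $\nu$ and of the unit vector $x$, such that
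\begin{equation}\label{eq:defect}
\E\sup_N\big(\ln\|g_N\|-\ln\|g_Nx\|\big)\le C_1.
\end{equation}
Consequently $\E\ln\|g_N\|-2C_1$ is superadditive in $N$, and
\[
N\Lambda_\nu-C_1\le\E\ln\|g_Nx\|\le\E\ln\|g_N\|\le N\Lambda_\nu+2C_1.
\]
If $T\le N$, conditioning on $\mathcal F_T$ gives
\[
N\Lambda_\nu+2C_1\ge\E\ln\|g_Nx\|\ge\E\ln\|g_Tx\|+\Lambda_\nu\E[N-T]-C_1.
\]
Together with \eqref{eq:defect}, this proves (ii).
\end{proof}

\section{Switched Stochastic Systems with Periodic and Random Mode Observations}\label{sec:sys}

As in \citet{CH}, consider
\begin{equation}\label{eq:system}
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad u(k)=K_{\sigma(k)}x(k),
\end{equation}
where $x(k)\in\mathbb{R}^n$. The mode $r$ is an irreducible aperiodic Markov chain on $\{1,\ldots,M\}$ with transition matrix $P=(p_{i,j})$. It is observed at instants $0=t_0<t_1<\cdots$ that are independent of $r$, and $\sigma(k)=r(t_i)$ for $t_i\le k<t_{i+1}$.

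The gains are fixed throughout, and we write $\hat A_{i,j}\triangleq A_i+B_iK_j$. Every array $(\hat A_{i,j})$ arises in this way, with $Mn$ inputs: take $A_i=0$, $B_i=[\hat A_{i,1},\ldots,\hat A_{i,M}]$ and $K_j=e_j\otimes I$. In examples we specify the array directly.

\subsection{Observation Patterns and Growth Rates}

A \emph{pattern} is a nonempty finite sequence $w=(\tau_1,\ldots,\tau_N)$ of interval lengths. Its \emph{duration} is $|w|\triangleq\tau_1+\cdots+\tau_N$. A \emph{path} over $w$ is a mode sequence $q=(q_0,\ldots,q_{|w|})$ with all $p_{q_l,q_{l+1}}>0$. Juxtaposition denotes concatenation, and two paths can be concatenated if the second starts where the first ends. The state transition matrix $\Psi(w,q)$ is determined by $\Psi((\tau),q)=\hat A_{q_{\tau-1},q_0}\cdots\hat A_{q_0,q_0}$ and
\begin{equation}\label{eq:mult}
\Psi(ww',qq')=\Psi(w',q')\Psi(w,q).
\end{equation}
Unless stated otherwise, $r$ starts from its invariant distribution. We write $\Psi(w,r)$ for the matrix along the initial segment of $r$ and put $\Phi(w)\triangleq\E\ln\|\Psi(w,r)\|$. By stationarity,
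\begin{equation}\label{eq:subadd}
\Phi(ww')\le\Phi(w)+\Phi(w').
\end{equation}

Suppose that the intervals are obtained by concatenating independent patterns $z_1,z_2,\ldots$ with a common law $\beta$ of finite mean duration. The patterns $z_i$, together with the paths over them, form a stationary irreducible Markov chain, a version of the sequence-valued chain of \citet{CH}. By (R1), almost surely,
\begin{equation}\label{eq:lambda}
\lambda(\beta)\triangleq\lim_{N\to\infty}\frac{\ln\|\Psi(z_1\cdots z_N,r)\|}{|z_1\cdots z_N|}
=\inf_N\frac{\E\,\Phi(z_1\cdots z_N)}{N\,\E|z_1|}.
\end{equation}
The limit is unchanged by conditioning on an event of positive probability, such as a given initial mode. Since $|z_N|=o(N)$ almost surely, it is also the growth rate of the transition matrix of \eqref{eq:system} along all times.

We call the closed loop \emph{almost surely exponentially stable} if $\lambda(\beta)<0$. The transition matrix then tends to zero almost surely, which gives almost sure asymptotic stability in the sense of \citet{CH}. If $\lambda(\beta)>0$, the zero solution is not almost surely stable.

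\emph{Random observation} is the case where $\beta$ is a distribution $\mu=(\mu_\tau)$ on single intervals. We put $\T\triangleq\{\tau:\mu_\tau>0\}$. \emph{Periodic observation} is the case where $\beta$ is concentrated on one pattern $w$, and then we write $\lambda(w)$.

\subsection{A Diophantine Condition}

For $\alpha\ge1$, we call the closed loop \emph{Diophantine of order $\alpha$} if there is $C$ such that, for all $k\ge1$, every nonzero eigenvalue of every product of $k$ matrices $\hat A_{i,j}$ has modulus at least $\exp(-Ck^\alpha)$.

\begin{lem}\label{lem:dio}
The closed loop is Diophantine of order $1$ if all entries of the $\hat A_{i,j}$ are algebraic numbers, or if all $\hat A_{i,j}$ are invertible. If the entries are polynomials in $\theta\in\mathbb{R}^s$ with rational coefficients, then it is Diophantine of order $2$ for Lebesgue almost every $\theta$.
\end{lem}

\begin{proof}
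In the invertible case, bound the norm of the inverse product. In the other cases we multiply all matrices by an integer that clears the denominators. All eigenvalues of a product of length $k$ have modulus at most $e^{Ck}$, and the product of the nonzero ones is, up to sign, a coefficient of the characteristic polynomial. It therefore suffices to bound the nonzero coefficients from below.

For algebraic entries, such a coefficient is an algebraic integer of a fixed number field. Its conjugates have modulus at most $e^{Ck}$ and their product is a nonzero integer. Hence its modulus is at least $e^{-Ck}$ for a larger $C$.

For a polynomial family, the coefficients are at most $nM^{2k}$ integer polynomials of degree at most $D=Ck$. Let $f$ be one that is not identically zero, and let $0<\epsilon<1$. On any unit cube, $|f|\ge\epsilon^{sD}$ outside a set of measure $2sD\epsilon$. Indeed, factor $f$ in its last variable, remove the points within $\epsilon$ of a root, and apply induction to the leading coefficient. Take $\epsilon=(2M^2)^{-k}$. The Borel--Cantelli lemma gives the required bound for almost every $\theta$ and all large $k$. The remaining finitely many products are absorbed in the constant.
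\end{proof}

\subsection{Regeneration of the Transition Matrices}\label{sec:regen}

For the rest of Section~\ref{sec:sys} we assume that the closed loop is Diophantine of order $\alpha$, that $\sum_\tau\tau^{2\alpha}\mu_\tau<\infty$, that $\T$ has at least two elements, and that $\lambda(\mu)=0$. All patterns have entries in $\T$. The definitions of $\Phi$ and $\lambda$ apply to any family of complex matrices that satisfies \eqref{eq:mult} and has norms at most $e^{C|w|}$.

\begin{lem}\label{lem:reduce}
There are an integer $s\ge1$ and a family of complex square matrices $\Psi'(w,q)$ satisfying \eqref{eq:mult}, with exponents $\lambda'$, such that:
\begin{enumerate}
\item[(a)] $\|\Psi'(w,q)\|\le e^{C|w|}$, and its nonzero eigenvalues have modulus at least $e^{-C|w|^\alpha}$;
\item[(b)] $\lambda'(\mu)$ is zero and simple, and $\lambda'(w)\le s\lambda(w)$ for all $w$;
\item[(c)] $\Psi'(w',q')\Psi'(w,q)=0$ if $q'$ does not start where $q$ ends;
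\item[(d)] the matrices $\Psi'(w,q)$ span the full matrix algebra.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s$ be the number of singular values of $\Psi$ that have rate zero under $\mu$. The family
$(e_{q_{|w|}}e_{q_0}^{\mathrm T})\otimes{\wedge^s}\Psi(w,q)$
satisfies \eqref{eq:mult} and (a)--(c). In a suitable complex orthonormal basis it is block triangular with irreducible diagonal blocks.

Conjugation by diagonal matrices makes the off-diagonal blocks tend to zero without changing the exponent. By the infimum in \eqref{eq:lambda} and Fatou's lemma, the block diagonal part has exponent at least zero under $\mu$. The singular values of a diagonal block do not exceed those of the whole matrix. Thus some diagonal block has exponent exactly zero, and this block inherits (a)--(c). It satisfies (d) by Burnside's theorem.
\end{proof}

Until the end of Section~\ref{sec:sys} we work with this reduced family and drop the primes.

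No $\Psi(w,q)$ vanishes, since each pair $(w,q)$ has positive probability and $\lambda(\mu)>-\infty$. Let $d\ge1$ be the minimal rank of these matrices. Choose a pattern $a$ and a path $q^a$ that attain it, and let $q^a$ run from $i_0$ to $j_0$. Write $\Psi(a,q^a)=FG$, where $F$ has $d$ independent columns and $G$ has $d$ independent rows. For a pattern $v$, define
\[
\HH(v)\triangleq\{G\Psi(v,q)F:\ q\text{ is a path over }v\text{ from }j_0\text{ to }i_0\}.
\]
Inserting $(a,q^a)$ between two paths shows that
\begin{equation}\label{eq:Hprod}
\HH(v')\HH(v)\subset\HH(vav').
\end{equation}
Every $h=G\Psi(v,q)F\in\HH(v)$ is invertible, because $FhG=\Psi(ava,q^aqq^a)$ has rank at least $d$. Its eigenvalues are nonzero eigenvalues of $\Psi(v,q)FG=\Psi(av,q^aq)$. From (a) and $\|h^{-1}\|\le\|h\|^{d-1}/|\det h|$ we get
\begin{equation}\label{eq:kappa}
\kappa(h)\le C|v|^\alpha,\qquad h\in\HH(v).
\end{equation}
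By (c), $G\Psi(v,q)F=0$ for paths with other endpoints. Hence, by (d), the sets $\HH(v)$ together span $\mathbb{C}^{d\times d}$.

Fix $\ell$ such that $P^\ell$ has positive entries. Choose $\tau\in\T$ different from the first entry $\tau'$ of $a$, and define the \emph{marker}
\[
\mk\triangleq aca\,(\tau)^L.
\]
Here $c$ is a pattern that maximizes the dimension of $W(c)\triangleq\operatorname{span}\HH(c)$, and $L$ is any integer larger than both $\ell$ and the number of entries of $aca$. No proper suffix of $\mk$ is a prefix of $\mk$. Such a suffix would begin with $\tau'$ and so have more than $L$ entries. As a prefix it would then contain every entry $\tau'$ of $\mk$, whereas as a proper suffix it misses the first one. Thus occurrences of $\mk$ never overlap.

A \emph{block} is a pattern that begins with $\mk$. Given a sequence of blocks $z=(z_1,z_2,\ldots)$, call the index $i$ a \emph{regeneration} if the mode follows $q^a$ during the initial $a$ of $z_i$. For every $z$ and $i$ this event has the same probability $\eta_0>0$. Moreover, each block lasts at least $\ell$ steps after its initial $a$. So there is $\eta>0$ such that, given $z$ and the modes up to the end of the initial $a$ of $z_i$, the index $i+1$ is a regeneration with probability at least $\eta$.

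Two consecutive regenerations $i<j$ delimit a \emph{cycle} $z_i\cdots z_{j-1}=av$. Its \emph{cycle matrix} is the element of $\HH(v)$ given by the path of $r$ over $v$. Let $h_1,h_2,\ldots$ be the cycle matrices. The transition matrix from the first regeneration to the end of the $a$ that follows the $N$th cycle is
\begin{equation}\label{eq:factor}
Fh_N\cdots h_1G.
\end{equation}
Suppose that $z$ is stationary, and condition on a regeneration at index $1$. Let the first cycle have $J$ blocks and duration $D=\sum_l|z_l|\mathbf 1_{[J\ge l]}$. Then
\begin{equation}\label{eq:moments}
\Prob[J>l\,|\,z]\le(1-\eta)^l,\qquad
\E\kappa(h_1)^2\le C\,\E D^{2\alpha}\le C\,\E|z_1|^{2\alpha}.
\end{equation}
The moment bounds follow from \eqref{eq:kappa} and from Minkowski's inequality applied to the sum defining $D$.

If the blocks are independent with law $\beta$, then the cycles are independent and identically distributed. Indeed, all blocks begin with $a$, so a regeneration at $i$ carries no information about $z_i,z_{i+1},\ldots$, and it leaves the mode at $j_0$. By \eqref{eq:factor}, the cycle matrices have exponent $\lambda(\beta)\,\E D$.

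We now define the block laws that we need. Condition the $\mu$-distributed interval sequence to begin with $\mk$, and cut it before each occurrence of $\mk$. The pieces are independent and identically distributed, and we call them \emph{return blocks}. Their possible values are exactly the blocks that contain $\mk$ only once. The waiting time for $\mk$ is a stopping time with a geometric tail, so by Minkowski's inequality their duration has a finite moment of order $2\alpha$.

Fix a return block $b\ne\mk$, and let $\vartheta\in(0,1)$ be its probability. Group the return blocks into independent \emph{phrases} $b^Ib'$, where $I\ge0$ and $b'$ is a return block other than $b$. Let $\beta_\infty$ be the law of a phrase, and let $\beta_\nu$ be this law conditioned on $I<\nu$. Let $\gamma_\nu$ be the law of a cycle matrix when the blocks $z_i$ are independent with law $\beta_\nu$.

\begin{lem}\label{lem:gamma}
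The laws $\gamma_\nu$, $\nu\in\mathbb{N}\cup\{\infty\}$, satisfy the hypotheses of Lemma~\ref{lem:uniform}.
\end{lem}

\begin{proof}
The variable $I$ is geometric and $\beta_\nu\le\beta_\infty/(1-\vartheta)$, so \eqref{eq:moments} gives the uniform second moment bound. Coupling the first $l$ phrases shows that the total variation distance between $\gamma_\nu$ and $\gamma_\infty$ is at most $l\vartheta^\nu+2(1-\eta)^l$ for every $l$. It therefore tends to zero.

Phrases with law $\beta_\infty$ reproduce the conditioned $\mu$-sequence. By \eqref{eq:factor} and Lemma~\ref{lem:reduce}(b), $\Lambda_\infty$ is zero and simple.

Finally, write $\mk=a\mk'$ and fix $h_*\in\HH(\mk')$. For every $v$, the pattern $\mk av\mk$ is a concatenation of phrases, because its last return block is $\mk\ne b$. For $h\in\HH(v)$, the matrix $h_*hh_*\in\HH(\mk'ava\mk')$ is therefore a product of cycle matrices of positive $\gamma_\infty$-probability. These matrices span $\mathbb{C}^{d\times d}$, so $\gamma_\infty$ is irreducible.
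\end{proof}

\subsection{From Random Blocks to Periodic Patterns}

Let $\Gamma$ be the group generated by all the sets $\HH(v)$. The next lemma separates the influence of the mode from that of the observation instants.

\begin{lem}\label{lem:tensor}
There is an identification $\mathbb{C}^d=X\otimes Y$ under which every $h\in\Gamma$ has the form $h^X\otimes h^Y$ with $|\det h^Y|=1$. The factors are unique up to scalars of modulus one, and up to such scalars:
\begin{enumerate}
\item[(i)] for $h\in\HH(v)$, the factor $h^Y$ depends only on $v$;
\item[(ii)] the factors $h^X$, $h\in\HH(c)$, span $\operatorname{End}(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $h_0\in\HH(c)$ and put $\BB\triangleq h_0^{-1}W(c)$, so that $I\in\BB$. Let $g=h_0$, or $g=hh_0$ with $h\in\HH(v)$. By \eqref{eq:Hprod}, $h_0\BB g\BB$ lies in $W(cac)$ or $W(cavac)$, respectively. By the choice of $c$, the span of $\BB g\BB$ has dimension at most $\dim\BB$. It contains $g\BB$ and $\BB g$, so these three spaces coincide. Hence $\BB$ is an algebra normalized by $\Gamma$. Likewise, for $h,h'\in\HH(v)$ we have $hW(c)=W(cav)=h'W(c)$, which gives
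\begin{equation}\label{eq:coset}
h'\in h\BB.
\end{equation}

We now use Clifford's classical argument. The sum of the simple $\BB$-submodules of $\mathbb{C}^d$ is nonzero and $\Gamma$-invariant, so it is $\mathbb{C}^d$. The group $\Gamma$ permutes the finitely many isotypic components. If nonzero vectors $x,y$ lay in different components, $\delta(gx,gy)$ would be bounded away from zero for $g\in\Gamma$. This contradicts Lemmas~\ref{lem:gamma} and~\ref{lem:uniform}(i). There is thus only one component, which means that $\mathbb{C}^d=X\otimes Y$ and $\BB=\operatorname{End}(X)\otimes I$.

Every automorphism of $\operatorname{End}(X)$ is inner, and the commutant of $\BB$ is $I\otimes\operatorname{End}(Y)$. Therefore each $h\in\Gamma$ is a tensor product. Now (i) follows from \eqref{eq:coset}, and (ii) follows from $W(c)=\operatorname{End}(X)\otimes h_0^Y$.
\end{proof}

Fix inner products on $X$ and $Y$. Then $\|h\|$ is comparable to $\|h^X\|\|h^Y\|$. Both $h^Y$ and its inverse have norm at least one, so $\kappa(h^X)+\kappa(h^Y)\le3\kappa(h)+C$.

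The proof of the next lemma adapts the stationary measure argument of \citet{FK} to the factor $X$, and applies (R2) to the factor $Y$.

\begin{lem}\label{lem:closing}
Let $\beta$ be a law on blocks whose duration has a finite moment of order $2\alpha$. If $\lambda(\beta)>0$, then $\lambda(w)>0$ for some pattern $w$.
\end{lem}

\begin{proof}
Let $\mathcal Z$ be the space of block sequences, with the product of the discrete topologies and the shift $S$. Put $\rho_\infty\triangleq\beta^{\mathbb{N}}$, and let $\rho$ be either $\rho_\infty$ or the uniform law on a periodic orbit of $S$. Because $P$ is irreducible and aperiodic, the blocks and the paths over them form a stationary ergodic sequence.

Condition on a regeneration at index $1$. This does not change the law of $z$. The first return map to this event is measure preserving and ergodic, and the mean return time is $1/\eta_0$. Hence the matrices $h_i^X$ and $h_i^Y$ have exponents $\Lambda_X(\rho)$ and $\Lambda_Y(\rho)$, whose sum is the exponent of the cycle matrices. By \eqref{eq:factor}, this sum has the sign of the corresponding $\lambda$. In particular,
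\begin{equation}\label{eq:positive}
\Lambda_X(\rho_\infty)+\Lambda_Y(\rho_\infty)>0.
\end{equation}

Define a Markov kernel $Q$ on the product of $\mathcal Z$ and the projective space of $X$ as follows. From $(z,x)$, run one cycle and move to $(S^Jz,h_1^Xx)$. The kernel does not depend on $\rho$, and each $\rho$ is stationary for its first coordinate. Let $\varphi(z,x)$ be the expectation of $\ln(\|h_1^Xx\|/\|x\|)$ over this cycle.

\emph{Step 1: no fixed vector grows slowly.} Consider the random subspace
\[
\mathcal E\triangleq\Big\{x\in X:\ \limsup_NN^{-1}\ln\|h_N^X\cdots h_1^Xx\|<\Lambda_X(\rho_\infty)\Big\}.
\]
For $\rho_\infty$-almost every $z$, it is a proper subspace almost surely, and the same is true for all shifts of $z$. Fix such a $z$ and a vector $x\ne0$.

The block $z_1$ begins with $aca$. Consider the finitely many events on which the mode follows $q^aqq^a$ during this prefix, where $q$ is a path over $c$ from $j_0$ to $i_0$. Their probabilities are at least some $\epsilon>0$ that does not depend on $z$. On each of them the subsequent mode sequence $r'$ has the same law. Moreover, $h_1=h'\,G\Psi(c,q)F$, where $h',h_2,h_3,\ldots$ depend only on $r'$ and $z$. By Lemma~\ref{lem:tensor}(ii), the vectors $(G\Psi(c,q)F)^Xx$ span $X$. Thus, for almost every $r'$, at least one choice of $q$ gives $x\notin\mathcal E$. It follows that $\Prob[x\in\mathcal E]\le1-\epsilon$.

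The same argument at the start of cycle $N+1$ shows that the conditional probability of $x\in\mathcal E$, given the first $N$ cycles, is at most $1-\epsilon$. By L\'evy's zero--one law, $\Prob[x\in\mathcal E]=0$. Birkhoff's theorem for the stationary $Q$-chain now yields
\begin{equation}\label{eq:furst}
\int\varphi\,d\hat\rho=\Lambda_X(\rho_\infty)
\end{equation}
for every $Q$-stationary law $\hat\rho$ with first marginal $\rho_\infty$.

\emph{Step 2: the factor $X$.} Fix a $\rho_\infty$-typical sequence $z$. Let $\rho_N$ be the uniform law on the orbit of the sequence that repeats $z_1,\ldots,z_N$. By the strong law of large numbers, $\rho_N\to\rho_\infty$ weakly, and the block durations under $\rho_N$ have uniformly bounded moments of order $2\alpha$.

The law of $(J,h_1)$ on the event $J\le l$ depends only on the first $l$ blocks. By the tail bound in \eqref{eq:moments}, $Q$ therefore preserves bounded continuous functions. For the same reason, $\varphi$ becomes a bounded continuous function if its integrand is truncated at $\pm R$.

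By compactness, there is a $Q$-stationary law $\hat\rho_N$ with first marginal $\rho_N$. A vector cannot grow faster than the norm, so $\int\varphi\,d\hat\rho_N\le\Lambda_X(\rho_N)$. The laws $\hat\rho_N$ are tight, and every limit point is $Q$-stationary with first marginal $\rho_\infty$. By \eqref{eq:moments}, the truncation changes the integrals of $\varphi$ by at most $C/R$, uniformly in $N$ and in the limit. Hence \eqref{eq:furst} gives
\begin{equation}\label{eq:Xlimit}
\liminf_N\Lambda_X(\rho_N)\ge\Lambda_X(\rho_\infty).
\end{equation}

\emph{Step 3: the factor $Y$.} For a block $av$, the set $\HH(v)$ is nonempty since $|v|\ge\ell$. Let $\Upsilon(av)$ be the common factor $h^Y$ of its elements. By \eqref{eq:Hprod}, $\Upsilon(z_1z_2)=\Upsilon(z_2)\Upsilon(z_1)$ up to a scalar of modulus one. Thus the $Y$-factor of a sequence of cycles is the product of the matrices $\Upsilon(z_i)$, wherever the regenerations occur. Consequently
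\[
\Lambda_Y(\rho_N)=\frac{\ln\spr\big(\Upsilon(z_N)\cdots\Upsilon(z_1)\big)}{\eta_0N},\qquad
\Lambda_Y(\rho_\infty)=\lim_N\frac{\ln\|\Upsilon(z_N)\cdots\Upsilon(z_1)\|}{\eta_0N}.
\]
By (R2), $\limsup_N\Lambda_Y(\rho_N)=\Lambda_Y(\rho_\infty)$. With \eqref{eq:positive} and \eqref{eq:Xlimit}, this gives $\Lambda_X(\rho_N)+\Lambda_Y(\rho_N)>0$ for some $N$. Take $w=z_1\cdots z_N$.
\end{proof}

\section{Comparison of Periodic and Random Mode Observations}\label{sec:main}

We can now prove the main result. In its statement, $\lambda$ again refers to the system \eqref{eq:system}.

\begin{thm}\label{thm:main}
Suppose that the closed loop \eqref{eq:system} is Diophantine of order $\alpha\ge1$ and that $\sum_\tau\tau^{2\alpha}\mu_\tau<\infty$. Let $\T$ be the support of $\mu$. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\lambda(w)>\lambda(\mu)$ for some pattern $w$ with entries in $\T$;
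\item[(ii)] $\lambda(w)=\lambda(\mu)$ for every pattern $w$ with entries in $\T$.
\end{enumerate}
\end{thm}

\begin{proof}
The alternatives exclude each other. Suppose that both fail. Then $\lambda(w)\le\lambda(\mu)$ for all $w$, with strict inequality for some $w_0$. In particular, $\lambda(\mu)$ is finite and $\T$ has at least two elements. Multiplying every $\hat A_{i,j}$ by $e^{-\lambda(\mu)}$ preserves the Diophantine condition, so we may assume $\lambda(\mu)=0$. We pass to the reduced family of Lemma~\ref{lem:reduce}, for which still
\begin{equation}\label{eq:contra}
\lambda(\mu)=0,\qquad\lambda(w_0)<0,\qquad\lambda(w)\le0\ \text{ for all }w.
\end{equation}

Choose the marker $\mk$ with more entries than $w_0$. It cannot occur inside a power of $w_0$, since it would then have a proper suffix equal to a prefix. Hence $\mk w_0^l$ is a return block for every $l\ge1$. Since $\Phi(w_0^l)\to-\infty$, by \eqref{eq:subadd} we can choose $l$ so that
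\[
b\triangleq\mk w_0^l\quad\text{satisfies}\quad\Phi(b)\le-1.
\]
Use this $b$ to define the laws $\beta_\nu$ of Section~\ref{sec:regen}. By Lemma~\ref{lem:closing} and \eqref{eq:contra}, $\lambda(\beta_\nu)\le0$. Thus the cycle exponents satisfy $\Lambda_\nu\le0$.

We claim that there is $C_2>0$ such that, for independent blocks $z_i$ with law $\beta_\nu$,
\begin{equation}\label{eq:bounded}
\E\,\Phi(z_1\cdots z_N)\le C_2,\qquad N\ge1,\quad\nu\ge\nu_0.
\end{equation}
Let $R_0<R_1<\cdots$ be the regenerations, and put $T\triangleq\min\{j\ge0:R_j>N\}$. Then $T\le N$, and $T$ is a stopping time for the filtration generated by $R_0$ and the successive cycles. Lemmas~\ref{lem:gamma} and~\ref{lem:uniform}(ii) give $\E\ln\|g_T\|\le C$, where $g_T=h_T\cdots h_1$.

Let $D_0$ be the time before the first regeneration. Let $D_*$ be the duration of the cycle that contains $z_N$, with $D_*=0$ if $T=0$. When $T\ge1$, apply \eqref{eq:factor} to the first $T-1$ cycles and write $g_{T-1}=h_T^{-1}g_T$. By \eqref{eq:kappa} and Lemma~\ref{lem:reduce}(a),
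\[
\ln\|\Psi(z_1\cdots z_N,r)\|\le\ln\|g_T\|+C(1+D_0+D_*^\alpha).
\]
This inequality also holds when $T=0$. Given the block sequence, $z_i$ precedes the first regeneration with probability at most $(1-\eta)^{i-1}$. It lies in the same cycle as $z_N$ with probability at most $(1-\eta)^{|i-N|}$. Minkowski's inequality therefore bounds $\E D_0$ and $\E D_*^\alpha$ uniformly in $N$ and $\nu$. This proves \eqref{eq:bounded}.

Finally, read the sequence of return blocks from left to right and cut it into pieces of the forms $b^\nu$ and $b^ib'$, where $0\le i<\nu$ and $b'\ne b$. The pieces are independent. Each equals $b^\nu$ with probability $\vartheta^\nu$ and otherwise has law $\beta_\nu$. Group the pieces so that each group ends with its first piece $b^\nu$. This represents the conditioned $\mu$-sequence as a concatenation of independent copies of
\[
z_1\cdots z_N\,b^\nu,
\]
where $N\ge0$ is geometric and independent of the $\beta_\nu$-distributed blocks $z_i$. This random pattern has finite mean duration, and its law has exponent $\lambda(\mu)=0$. By the infimum in \eqref{eq:lambda}, together with \eqref{eq:subadd} and \eqref{eq:bounded},
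\[
0\le\E\,\Phi(z_1\cdots z_Nb^\nu)\le C_2+\nu\Phi(b)\le C_2-\nu.
\]
This is impossible for large $\nu$.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:dio} gives a stability criterion that does not involve the probabilities $\mu_\tau$.

\begin{cor}\label{cor:stable}
Suppose that the matrices $\hat A_{i,j}$ have algebraic entries, or that they are all invertible. Let $\T\subset\mathbb{N}$. If \eqref{eq:system} is almost surely exponentially stable under every periodic pattern with entries in $\T$, then it is almost surely exponentially stable under every interval distribution on $\T$ with finite variance. In particular, for $\T=\{1,\ldots,\bar\tau\}$ this covers every distribution on $\T$.
\end{cor}

\begin{rem}
The supremum of the periodic exponents in Corollary~\ref{cor:stable} may be zero, so approximating $\lambda(\mu)$ by periodic exponents would only give $\lambda(\mu)\le0$. The last step of our proof plays one favorable word against a uniform bound on the intervening products. This idea comes from the deterministic theory \citep{DHX,Mor13}, where such a bound is available for irreducible sets of matrices. Here it is replaced by the averaged bound \eqref{eq:bounded}.
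\end{rem}

\begin{rem}
A comparison in the other direction needs no Diophantine condition. Since $\Phi(w)\ge|w|\lambda(w)$, formula \eqref{eq:lambda} gives $\inf_w\lambda(w)\le\lambda(\mu)$. Theorem~\ref{thm:main} gives no bound on the length of the pattern in (i), so it is not a finite test. We also do not know whether a finite mean suffices when $\alpha=1$.
\end{rem}

Planar products with both singular and invertible factors are known to have very irregular Lyapunov exponents \citep{DDGK}. We use this sensitivity to show that the Diophantine condition cannot be omitted. The idea is that a periodic pattern meets certain nearly vanishing products much more often than a random sequence does.

\begin{thm}\label{thm:real}
For every $\epsilon\in(0,1/2)$ there is a real system \eqref{eq:system} with $n=2$ and $M=3$ such that $\lambda(w)=-\infty$ for every pattern $w$ with entries in $\{1,2\}$, while $\lambda(\mu)>0$ for every distribution on $\{1,2\}$ with $\mu_1,\mu_2\ge\epsilon$.
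\end{thm}

\begin{proof}
Let $p_{i,i}=0$ and $p_{i,j}=1/2$ for $i\ne j$. The mode changes at every step and the intervals have length at most two. Hence
\begin{equation}\label{eq:read}
\sigma(k)=r(k)\quad\text{if and only if $k$ is an observation instant.}
\end{equation}
Let $R(\cdot)$ denote planar rotation. For $\theta=(\theta_0,\theta_1,\theta_2)$, set $\hat A_{3,j}=R(\theta_0)e_1e_1^{\mathrm T}$ for all $j$, and
\[
\hat A_{i,i}=R(\theta_1),\qquad\hat A_{i,j}=R(\theta_2),\qquad i\in\{1,2\},\ j\ne i.
\]
Two consecutive visits to mode $3$ have exactly $L\ge1$ instants between them with probability $2^{-L}$. If $N$ of these are observation instants, the norm of the transition matrix is multiplied by $e^{-f_{L,N}(\theta)}$, where
\[
f_{L,N}\triangleq-\ln|\cos\psi_{L,N}|\in[0,\infty],\qquad
\psi_{L,N}(\theta)\triangleq\theta_0+N\theta_1+(L-N)\theta_2.
\]
Let $\omega(L,N)$ be the long-run fraction of windows of $L$ consecutive instants that contain $N$ observations. The observation phase and the mode together form a finite irreducible Markov chain. The ergodic theorem for nonnegative functions gives, with $0\cdot\infty=0$,
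\begin{equation}\label{eq:series}
\lambda=-\frac13\sum_{L\ge1}\sum_{N=0}^L2^{-L}\omega(L,N)f_{L,N}(\theta).
\end{equation}

For a pattern $w$ and each $L$, there is $N_w(L)$ with $\omega(L,N_w(L))\ge1/|w|$. In contrast, random observation with $\mu_1,\mu_2\ge\epsilon$ satisfies
\begin{equation}\label{eq:spread}
\omega(L,N)\le C_\epsilon L^{-1/2}.
\end{equation}
Indeed, suppose that a window of length $L\ge2$ contains $N$ observations. Then $N\ge(L-1)/2$, and the $N$ intervals following its first observation have total length $L-1$, $L$ or $L+1$. This total is $N$ plus a binomial variable, whose atoms are at most $C_\epsilon N^{-1/2}$.

Regard $\theta$ as a point of the torus $(\mathbb{R}/\pi\mathbb{Z})^3$ with its uniform law $U$. The vectors $(1,N,L-N)$ are pairwise linearly independent, so the angles $\psi_{L,N}$ are uniform and pairwise independent under $U$. The function
\[
\Xi\triangleq\sum_{L\ge1}\sum_{N=0}^L2^{-L}L^{-1/2}f_{L,N}
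\]
is lower semicontinuous and $U$-integrable. Fix $C_3>\int\Xi\,dU$. Call a compact set \emph{good} if it has positive measure, its boundary has measure zero, and the average of $\Xi$ over it is less than $C_3$. The whole torus is good.

For a pattern $w$, let $\Theta_{w,L}$ be the set where $\psi_{L,N_w(L)}$ is at distance at most $\exp(-2^LL^{1/4})$ from $\pi/2$. We claim that if $\Omega$ is good, then so is $\Omega\cap\Theta_{w,L}$ for all large $L$.

Let $U_L$ be the uniform law on $\Theta_{w,L}$. Its Fourier coefficients vanish outside the integer multiples of $(1,N_w(L),L-N_w(L))$, so $U_L\to U$ weakly. The term of $\Xi$ with index $(L,N_w(L))$ has $U_L$-integral
\[
2^{-L}L^{-1/2}\big(2^LL^{1/4}+O(1)\big)\longrightarrow0.
\]
By pairwise independence, every other term has the same distribution under $U_L$ as under $U$. Keep finitely many terms of $\Xi$ and cap each at a large constant. The result is a bounded continuous function that approximates $\Xi$ as closely as desired in $L^1(U)$ and, uniformly for large $L$, in $L^1(U_L)$. Since $U(\partial\Omega)=0$, it follows that $U_L(\Omega)\to U(\Omega)$ and $\int_\Omega\Xi\,dU_L\to\int_\Omega\Xi\,dU$. This proves the claim.

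List the patterns as $w_1,w_2,\ldots$, with each appearing infinitely often. By the claim, there are $L_j\ge j$ such that all the sets $\Omega_j\triangleq\bigcap_{i\le j}\Theta_{w_i,L_i}$ are good. The sets $\Omega_j\cap\{\Xi\le C_3\}$ are compact, nonempty and nested. Choose $\theta$ in their intersection.

For each $w$ there are arbitrarily large $L$ with $f_{L,N_w(L)}(\theta)\ge2^LL^{1/4}$. For these, \eqref{eq:series} gives $\lambda(w)\le-L^{1/4}/(3|w|)$, and so $\lambda(w)=-\infty$. On the other hand, \eqref{eq:spread} gives $\lambda(\mu)\ge-C_\epsilon C_3/3$. Multiplying all $\hat A_{i,j}$ by a large constant makes these $\lambda(\mu)$ positive and leaves every $\lambda(w)$ equal to $-\infty$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The first two examples show why Corollary~\ref{cor:stable} tests patterns rather than constant intervals. The third shows that its conclusion does not extend to arbitrary observation sequences.

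\begin{exmp}\label{ex:longest}
Let $n=1$, $M=3$, $\hat A_{2,1}=2^{13}$, and $\hat A_{i,j}=1/4$ otherwise. Let
\[
P=\begin{bmatrix}0.50&0.49&0.01\\0.49&0.50&0.01\\0.01&0.01&0.98\end{bmatrix}.
\]
The eigenvalues of $P$ are $1$, $0.97$ and $0.01$, its invariant distribution is uniform, and
$(P^l)_{1,2}=\frac13+\frac16(0.97)^l-\frac12(0.01)^l$.
For the constant interval $\tau$ we obtain $\lambda((\tau))=(5m_\tau-2)\ln2$, where
\[
m_\tau\triangleq\frac1\tau\sum_{l=0}^{\tau-1}(P^l)_{1,2}
=\frac13+\frac{1-0.97^\tau}{0.18\,\tau}-\frac{1-0.01^\tau}{1.98\,\tau}.
\]
Since $m_{100}<0.39$ and $m_{10}>0.42$, the loop is stable for $\tau=100$ and unstable for $\tau=10$.

In the notation of the second theorem of \citet[Section~4]{CH}, take $\tilde R=1$, $L_j=K_j$, $\zeta_{i,j}=\hat A_{i,j}^2$, $\bar\tau=100$ and $\mu_{10}=1$. The eigenvalues of $P$ are positive, $\zeta_{j,i}\ge\zeta_{i,i}$, and the logarithmic sum in that theorem equals $200\,\lambda((100))<0$. Thus its hypotheses hold but its conclusion fails. Its proof infers from positive eigenvalues that the entries of $P^l$ are monotone in $l$, which is true for two modes but not for three. The first theorem of that paper is not affected.
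\end{exmp}

\begin{exmp}\label{ex:constant}
Take the mode chain of Theorem~\ref{thm:real}, and let
\[
H=\frac12\begin{bmatrix}1&16\\0&1\end{bmatrix},\qquad
\hat A_{i,i}=H,\qquad\hat A_{i,j}=H^{\mathrm T}H^{-1}\quad(i\ne j).
\]
By \eqref{eq:read}, intervals of length one and two have transition matrices $H$ and $H^{\mathrm T}$. Both constant intervals therefore give exponential stability.

Now let $\mu_1=\mu_2=1/2$ and group the intervals in pairs. The upper left entry of the matrix of a pair is $257/4$ with probability $1/4$, and $1/4$ otherwise. These entries are supermultiplicative because the matrices are nonnegative. Since $\frac14\ln257>\ln4$, we get $\lambda(\mu)>0$. In agreement with Corollary~\ref{cor:stable}, there is an unstable pattern, namely $(1,2)$.
\end{exmp}

\begin{exmp}\label{ex:quasi}
This example encodes an arithmetic equation in the vanishing of a matrix product, a technique that goes back to \citet{Pat}. Let $n=5$, $M=4$, $p_{i,i}=0$, and $p_{i,j}=1/3$ for $i\ne j$. For intervals in $\{1,2\}$, property \eqref{eq:read} holds. For $i\in\{1,2,3\}$, put $s=i-2$, and put $o=1$ if $j=i$ and $o=0$ otherwise. Define
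\[
\hat A_{i,j}=2\begin{bmatrix}
1&0&0&0&0\\ o&1&0&0&0\\ 1&0&1&0&0\\ s&0&0&1&0\\ 2o-1-4s&4o&-2-4s&-4&1
\end{bmatrix},\qquad\hat A_{4,j}=2e_1e_5^{\mathrm T}.
\]
Consider $L$ consecutive steps outside mode $4$, of which $N$ are observation instants, and let $S$ be the sum of their values of $s$. By induction, their product maps $e_1$ to $2^L[1,N,L,S,\chi]^{\mathrm T}$, where
\[
\chi\triangleq2N^2-L^2-4LS.
\]
The matrices of modes $1,2,3$ are invertible. Hence a transition matrix vanishes exactly when $\chi=0$ for some excursion between consecutive visits to mode $4$.

Let $w$ be a pattern with $N_0$ entries from $\{1,2\}$ and duration $L_0$. Put $\chi_0\triangleq2N_0^2-L_0^2$, so that $|\chi_0|\le L_0^2$. Under periodic observation, every window of length $L=8L_0^2$ contains $N=8L_0N_0$ observations. Consider an excursion made of $2L_0^2+\chi_0$ mode pairs $(2,3)$ followed by $2L_0^2-\chi_0$ pairs $(2,1)$. It has length $L$ and $S=2\chi_0$, so $\chi=0$. This excursion occurs almost surely, and thus the state vanishes in finite time. The same holds under every distribution $\mu$ on $\{1,2\}$. Indeed, for $\tau$ in its support, the excursion built for $w=(\tau)$ almost surely occurs within a long run of intervals $\tau$.

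Now observe the mode at $t_i=\lfloor i\sqrt2\rfloor$. The intervals again belong to $\{1,2\}$, and every window satisfies $|N-L/\sqrt2|<1$. Since $\sqrt2$ is irrational and $N\le L$,
\[
0<|2N^2-L^2|<\sqrt2\,(\sqrt2+1)L<4L.
\]
Therefore $\chi\ne0$ for every integer $S$. Along every mode path, the transition matrix over $k$ steps is $2^k$ times a nonzero integer matrix, and its norm is at least $2^k$.
\end{exmp}

\section{Conclusion}\label{sec:con}

We compared random and periodic mode observations for a switched stochastic system with fixed gains. For algebraic or invertible closed-loop matrices and independent, identically distributed intervals of finite variance, some periodic pattern is at least as unfavorable as random observation. Some pattern is strictly more unfavorable unless all patterns have the same exponent. For general real singular matrices, random observation can destabilize a loop that is stable under every pattern formed from the same interval lengths. Even for integer matrices, periodic and random observations together need not reveal an instability caused by quasi-periodic observation.

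\end{document}
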